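\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Pd}{\bP_{\mathrm{data}}}
\newcommand{\CH}{C_{\mathrm{H}}}
\newcommand{\Rw}{R^{\mathrm{worst}}}
\newcommand{\Ew}{\cE^{\mathrm{worst}}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
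\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\title{Optimal Approximation Rates for Wasserstein Distributionally Robust Optimization with Iterated Local Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein distributionally robust optimization (WDRO) minimizes the worst-case risk over a $p$-Wasserstein ball of radius $\alpha$ around the data. For losses with a $k$-H\"older gradient, \citet{kwon2020} approximate this risk by a gradient penalty with error $\alpha^{1+k}$. We construct a surrogate that evaluates the loss and its gradient $m$ times per observation and needs no further smoothness. On a convex sample space with the Euclidean norm, its error is $O(\alpha^{e_m})$ for every $p>1$, where
\[
e_m=(1+k)\min\Big\{1+k+\dots+k^{m-1},\ \frac{p-1}{(p-1-k)_+}\Big\}.
\]
A similar formula holds for uniformly convex norms of power type. We prove that $e_m$ is the best dimension-free exponent of any randomized procedure with $m$ rounds of queries, and that on nonconvex sample spaces $1+k$ cannot be improved. The rates carry over to the excess worst-case risk of the minimizer. For data perturbed by $\beta$, as in the Mixup, one round already reduces the error $\alpha^{1+k}\vee\beta$ to $(\alpha\vee\beta)^{1+k}$.
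\end{abstract}

\section{Introduction}
In statistical learning one seeks a loss $h$ in a class $\cH$ with small risk $R(\Pd,h):=\int h\,d\Pd$. The distribution $\Pd$ is seen only through independent observations $z_1,\dots,z_n$, whose empirical distribution we denote by $\bP_n$. Minimizing $R(\bP_n,h)$ gives no protection against a shift of the distribution. Wasserstein distributionally robust optimization (WDRO) therefore minimizes the local worst-case risk
\[
\Rw_{\alpha,p}(\bP_n,h):=\sup\{R(\bQ,h):\mathcal W_p(\bQ,\bP_n)\le\alpha\},
\]
where $\mathcal W_p$ is the $p$-Wasserstein metric.

For a nonconcave loss this supremum is a global optimization problem, and it is often replaced by the penalized risk
\begin{equation}\label{eq:penalty}
R(\bP_n,h)+\alpha\norm{\nabla h}_{\bP_n,p^*}.
\end{equation}
The approximation theorem of \citet{kwon2020} states that the error of \eqref{eq:penalty} is $O_p(\alpha^{1+k})$ if $\nabla h$ is $k$-H\"older and $p>1+k$. If the data are first perturbed by at most $\beta$, their error is $O_p(\alpha^{1+k}\vee\beta)$. These errors enter their risk bounds, and they exceed $n^{-1/2}$ unless $\alpha$ and $\beta$ vanish quickly. We ask how accurately the worst-case risk can be computed from a few gradients under the same smoothness.

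In Section~\ref{s:main} we linearize the loss at a perturbed dataset, solve the linearized problem, and take its solution as the next perturbed dataset. After $m$ rounds the error is $O(\alpha^{e_m})$, where $e_m>1+k$ for all $m\ge2$ (Theorem~\ref{thm:main}). The minimizer of this surrogate inherits the rate (Theorem~\ref{thm:risk}). In Section~\ref{s:perturb} the iteration starts from arbitrary locally perturbed data (Theorems~\ref{thm:perturb} and~\ref{thm:perturbrisk}). In Section~\ref{s:lower} we show that $e_m$ is optimal for all $m$, $k$ and $p$ (Theorem~\ref{thm:lower}). Our faster rates assume a convex sample space and a uniformly convex norm, which \citet{kwon2020} do not. The lower bounds show that neither assumption can be dropped. Table~\ref{t:summary} summarizes the comparison, and all proofs are in the Appendix.

\begin{table}[t]
\centering\small
\caption{Error in approximating the local worst-case risk. The last row assumes a convex sample space and a uniformly convex norm; $e_m$ and $s_m$ are defined in \eqref{eq:em} and \eqref{eq:sm}.}
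\label{t:summary}
\medskip
\begin{tabular}{lllll}
\toprule
 & Order & Error & Perturbed data & Query lower bound\\
\midrule
\citet{gao2024}, $k=1$ & $p>1$ & $\alpha^{\min(2,p)}$ & -- & --\\
\citet{kwon2020} & $p>1+k$ & $\alpha^{1+k}$ & $\alpha^{1+k}\vee\beta$ & --\\
This paper, one round & $p\ge1+k$ & $\alpha^{1+k}$ & $(\alpha\vee\beta)^{1+k}$ & $\alpha^{1+k}$\\
This paper, $m$ rounds & $p>1$ & $\alpha^{e_m}$ & $s_m^{1+k}$ & $\alpha^{e_m}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related works}
First-order expansions of the worst-case risk are due to \citet{gao2024}, \citet{kwon2020} and \citet{bartl2021}, among others. Finer expansions were obtained by \citet{blanchet2022} for $p=2$, and to higher orders by \citet{sauldubois2026}. They involve second or higher derivatives of the loss, as do the higher-order Taylor surrogates of \citet{ostrovskii2021} for min-max problems. Such derivatives need not exist in our setting. \citet{bai2023} propose a multistep distributional attack, with first-order guarantees.

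Our iteration is the conditional gradient method with unit step. That this method benefits from a curved feasible set and a nonvanishing gradient goes back to \citet{levitin1966}; see \citet{kerdreux2021} for uniformly convex sets and \citet{kent2021} for a version in Wasserstein space. \citet{polyak2001} showed that a problem with Lipschitz gradients over a small Hilbert ball behaves like a convex one. Similarly, \citet{sinha2018} use the strong concavity of the WDRO Lagrangian for a quadratic cost and a large multiplier. Geometric convergence in the Euclidean case $p=2$, $k=1$ is thus essentially classical. When $k<1$ or $p>2$, the Lagrangian can be nonconcave however small the radius is. Our contribution is the exact exponent for the global value in all cases. The lower bounds adapt two standard devices: hidden bumps \citep{nemirovski1983}, and random directions that are revealed one per round \citep{nemirovski1994,diakonikolas2020}.

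On the statistical side, \citet{lee2018} bound the excess worst-case risk of the exact WDRO solution, with a factor $\alpha^{1-p}$. \citet{birrell2026} obtain bounds free of the radius by covering the whole range of the dual variable. We use their argument for the sampling error and claim no novelty for that step.

\subsection{Notation}
The sample space $\cZ\subset\bR^d$ is open and bounded, with closure $\bar\cZ$ and diameter $D_\cZ$. We fix a norm $\norm{\cdot}$ with dual $\norm{\cdot}_*$ and put $\cB(t):=\{x:\norm x\le t\}$. Throughout, $p\in(1,\infty)$, $p^*:=p/(p-1)$ and $\norm g_{\bQ,p^*}:=(\int\norm g_*^{p^*}d\bQ)^{1/p^*}$. We write $a\vee b$ for the maximum and $a_+:=a\vee0$. The covering number of $\cH$ in the uniform norm on $\cZ$, with centers in $\cH$, is $\cN(u,\cH)$, and $\fC(\cH):=\int_0^\infty\sqrt{\log\cN(u,\cH)}\,du$.

\section{Preliminaries}
Fix $M\ge0$ and $k\in(0,1]$. Let $\cS(L,\CH,k)$ be the set of differentiable $h:\mathrm{Conv}(\cZ)+\cB(M)\to\bR$ such that
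\[
\norm{\nabla h(z)}_*\le L,\qquad \norm{\nabla h(z)-\nabla h(\tilde z)}_*\le\CH\norm{z-\tilde z}^k\qquad\text{for all }z,\tilde z.
\]
Both $h$ and $\nabla h$ extend continuously to the closure of the domain, and there
\begin{equation}\label{eq:taylor}
|h(y)-h(w)-\langle\nabla h(w),y-w\rangle|\le\CH\norm{y-w}^{1+k}.
\end{equation}

For distributions $\bQ,\bP$ on $\cZ$, $\mathcal W_p(\bQ,\bP)$ is the infimum of $(\bE\norm{Y-Z}^p)^{1/p}$ over all couplings of $Y\sim\bQ$ and $Z\sim\bP$. Call a family of $\bar\cZ$-valued random vectors $(Y_i)_{i\le n}$ a \emph{plan} if $\avg\bE\norm{Y_i-z_i}^p\le\alpha^p$. For $\alpha>0$,
\begin{equation}\label{eq:plan}
\Rw_{\alpha,p}(\bP_n,h)=\sup_{\text{plans}}\ \avg\bE h(Y_i).
\end{equation}
Allowing boundary values does not change the supremum: one can move $Y_i$ slightly into $\cZ$, and restore the budget by resetting $Y_i$ to $z_i$ with small probability. For any distribution $\bP$ on $\cZ$, any bounded continuous $h$ and $\alpha>0$, strong duality \citep{blanchet2019,gao2023} gives
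\begin{equation}\label{eq:dual}
\Rw_{\alpha,p}(\bP,h)=\inf_{\lambda\ge0}\{\lambda\alpha^p+R(\bP,h_\lambda)\},\qquad h_\lambda(z):=\sup_{y\in\cZ}\{h(y)-\lambda\norm{y-z}^p\}.
\end{equation}
The excess worst-case risk of $g\in\cH$ is $\Ew_{\alpha,p}(g):=\Rw_{\alpha,p}(\Pd,g)-\inf_{h\in\cH}\Rw_{\alpha,p}(\Pd,h)$.

Besides smoothness, Theorem~1 of \citet{kwon2020} assumes only that $\bE_{\mathrm{data}}\norm{\nabla h}_*\ge C_\nabla>0$. Its proof uses the openness of $\cZ$ to move every observation by $O(\alpha)$. However, observations can lie much closer than $\alpha$ to the boundary, and the statement needs an additional hypothesis that controls this.

\begin{proposition}[Boundary effect]\label{prop:boundary}
Let $\cZ=(0,1)$, $h(z)=-z$, $\alpha_n=n^{-1/2}$, and $\Pd((0,t])=t^\gamma$ with $\gamma\in(0,1)$. There is $c>0$ such that, with probability tending to one, \eqref{eq:penalty} exceeds $\Rw_{\alpha_n,p}(\bP_n,h)$ by at least $c\alpha_n^{1+\gamma}$. For $\gamma<k$ this is not $O_p(\alpha_n^{1+k})$.
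\end{proposition}

Our surrogate keeps the support constraint, so it needs no assumption on the mass of $\Pd$ near the boundary.

\section{Higher-order WDRO surrogates and risk consistency}\label{s:main}

\subsection{Approximation in $m$ rounds}
For points $w=(w_1,\dots,w_n)$, define the linearized worst-case risk
\begin{equation}\label{eq:phi}
\Phi(w,h):=\sup_{\text{plans}}\ \avg\bE\big[h(w_i)+\langle\nabla h(w_i),Y_i-w_i\rangle\big].
\end{equation}
If $\cZ$ is convex, each $Y_i$ can be replaced by its mean. Then \eqref{eq:phi} is the maximum of a linear function over a compact convex set of deterministic plans.

\begin{definition}[$m$-round surrogate]\label{def:surrogate}
Let $\cZ$ be convex. Put $w^0:=(z_1,\dots,z_n)$, and let $w^{j+1}$ be any deterministic plan attaining $\Phi(w^j,h)$. For $m\ge1$, set $R^{(m)}_{\alpha,p}(\bP_n,h):=\Phi(w^{m-1},h)$.
\end{definition}

The surrogate evaluates $(h,\nabla h)$ at $m$ points per observation. Each round is explicit when the support constraint is inactive. Let $\bP_w$ be the empirical distribution of $w$, let $g_i:=\nabla h(w_i)$, and let $u_i$ be a unit vector with $\langle g_i,u_i\rangle=\norm{g_i}_*$. By H\"older's inequality, the points $z_i+\alpha(\norm{g_i}_*/\norm{\nabla h}_{\bP_w,p^*})^{p^*-1}u_i$ attain \eqref{eq:phi} if they lie in $\bar\cZ$, and then
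\begin{equation}\label{eq:closed}
\Phi(w,h)=R(\bP_w,h)+\alpha\norm{\nabla h}_{\bP_w,p^*}+\avg\langle\nabla h(w_i),z_i-w_i\rangle.
\end{equation}
This is the penalized risk \eqref{eq:penalty} at perturbed data, plus a linear correction.

The norm is \emph{$r$-uniformly convex}, for $r\in[2,\infty)$, if there is $c_0>0$ with
\[
\norm{(a+b)/2}\le1-c_0\norm{a-b}^r\qquad\text{for all unit vectors }a,b.
\]
For $1<s<\infty$, the $\ell_s$-norm has this property with $r=s\vee2$ and $c_0$ independent of $d$. Define
\begin{equation}\label{eq:em}
e_m:=(1+k)\min\bigg\{\sum_{j=0}^{m-1}\Big(\frac k{r-1}\Big)^j,\ \sum_{j=0}^\infty\Big(\frac k{p-1}\Big)^j\bigg\},\qquad e_\infty:=\lim_{m\to\infty}e_m.
\end{equation}
The second sum equals $(p-1)/(p-1-k)$ if $p>1+k$ and is infinite otherwise.

For $\sigma\in(0,1]$, call an index $i$ \emph{regular} if $\norm{\nabla h(z_i)}_*\ge\sigma$ and $z_i+\cB(\sigma)\subset\cZ$. Call $h$ \emph{$\sigma$-regular} if at least $\sigma n$ indices are regular. Nothing is required of the other observations.

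\begin{theorem}[Approximation in $m$ rounds]\label{thm:main}
Let $\cZ$ be convex, let the norm be $r$-uniformly convex, and let $p\in(1,\infty)$ and $m\ge1$.
\begin{enumerate}
\item[(a)] There are $\alpha_0,C>0$, depending only on $(m,k,p,r,c_0,L,\CH,\sigma)$, such that for every dataset, every $\sigma$-regular $h\in\cS(L,\CH,k)$ and every $\alpha\in(0,\alpha_0]$,
\[
\big|R^{(m)}_{\alpha,p}(\bP_n,h)-\Rw_{\alpha,p}(\bP_n,h)\big|\le C\alpha^{e_m}.
\]
\item[(b)] Let $\cH\subset\cS(L,\CH,k)$ be uniformly bounded, with $\bE_{\mathrm{data}}\norm{\nabla h}_*\ge C_\nabla>0$ for all $h\in\cH$. For any positive sequence $\alpha_n\to0$,
\[
\sup_{h\in\cH}\big|R^{(m)}_{\alpha_n,p}(\bP_n,h)-\Rw_{\alpha_n,p}(\bP_n,h)\big|=O_p(\alpha_n^{e_m}).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The first sum in \eqref{eq:em} describes how fast the iteration locates the worst-case perturbation of an observation with a large gradient. The second comes from observations at which the gradient nearly vanishes. If $p\le r$, every round improves the exponent. If $p>r$, the exponent reaches $e_\infty$ after finitely many rounds.
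\end{remark}

\begin{remark}
The proof of (a) is unchanged if each observation has its own loss in $\cS(L,\CH,k)$. It therefore covers classification when features are transported and labels are kept fixed.
\end{remark}

\subsection{Risk consistency of the minimizer}
Let $\hat h^{(m)}_{\alpha_n,p}$ minimize $R^{(m)}_{\alpha_n,p}(\bP_n,\cdot)$ over $\cH$. For an approximate minimizer, the tolerance is added to the bounds below.

\begin{theorem}[Excess worst-case risk]\label{thm:risk}
Under the assumptions of Theorem~\ref{thm:main}(b),
\[
\Ew_{\alpha_n,p}(\hat h^{(m)}_{\alpha_n,p})=O_p\Big(\frac{\fC(\cH)\vee1}{\sqrt n}\vee\alpha_n^{e_m}\Big).
\]
\end{theorem}

The corresponding bound in \citet[Theorem~2]{kwon2020} is $n^{-1/2}(\fC(\cH)\vee\alpha_n^{1-p})\vee\log(n)\alpha_n^{1+k}$. The argument of \citet{birrell2026} removes $\alpha_n^{1-p}$, and Theorem~\ref{thm:main} replaces $\log(n)\alpha_n^{1+k}$ by $\alpha_n^{e_m}$.

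\subsection{Example bounds}
Take the Euclidean norm. For a Lipschitz gradient, $e_m=2m$ when $p\le2$, $e_m=\min(2m,4)$ when $p=3$, and $e_m=\min(2m,3)$ when $p=4$. Thus a second gradient turns the error $\alpha^2$ into $\alpha^4$ for every $p\le3$. For $k=1/2$ and $p\le2$, we get $e_m=3(1-2^{-m})$.

\begin{corollary}\label{cor:example}
Let $\cZ$ be convex, the norm Euclidean, and $p\in(1,2]$. Let $\cH=\{h_\theta:\theta\in\Theta\}$, where $\Theta\subset\bR^s$ is compact, $(\theta,z)\mapsto h_\theta(z)$ is $C^2$ on $\bR^s\times\bR^d$, and $\bE_{\mathrm{data}}\norm{\nabla h_\theta}_*>0$ for all $\theta\in\Theta$. If $\alpha_n=n^{-\nu}$ with $\nu>0$, and $m\ge1/(4\nu)$, then $\Ew_{\alpha_n,p}(\hat h^{(m)}_{\alpha_n,p})=O_p(n^{-1/2})$.
\end{corollary}

The smoothness condition holds, for example, for the squared loss of a neural network with hyperbolic tangent activations and bounded weights. A fixed number of rounds then gives the parametric rate for any polynomially vanishing radius. An approximation error of $\alpha_n^2$ gives that rate only for $\nu\ge1/4$.

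\section{Starting from locally perturbed data}\label{s:perturb}
As in \citet{kwon2020}, a dataset $z'=(z_1',\dots,z_n')$ is \emph{$\beta$-locally perturbed} if $\norm{z_i'-z_i}\le\beta$ for all $i$; we assume $0\le\beta\le M$. Adversarial examples and the Mixup \citep{zhang2018} with weights near one are of this form. Their objective consists of the first two terms of \eqref{eq:closed} at $w=z'$. The third term requires the original points, which are available in data augmentation, but no further evaluation of $h$.

\subsection{Approximation}
The first round needs neither convexity nor regularity.

\begin{proposition}\label{prop:one}
For any open bounded $\cZ$, any norm, $p\ge1+k$, $\alpha>0$ and $h\in\cS(L,\CH,k)$,
\[
\big|\Phi(z',h)-\Rw_{\alpha,p}(\bP_n,h)\big|\le\CH(\alpha+\beta)^{1+k}.
\]
\end{proposition}

Let $R^{(m)}_{(\alpha,\beta),p}(\bP_n,h)$ be the surrogate of Definition~\ref{def:surrogate} started at $w^0=z'$. Put $q:=p\vee r$ and $\bar\kappa:=k/(q-1)\in(0,1]$.

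\begin{theorem}[Approximation from perturbed data]\label{thm:perturb}
Let $\cZ$ be convex, let the norm be $r$-uniformly convex, and let $p\in(1,\infty)$. There are $A,\alpha_0>0$, depending only on $(k,p,r,c_0,L,\CH,\sigma)$, with the following property. For $\alpha>0$ with $\alpha\vee\beta\le\alpha_0$, define
\begin{equation}\label{eq:sm}
s_1:=A\alpha+\beta,\qquad s_{j+1}:=A\alpha\,s_j^{\bar\kappa}.
\end{equation}
Then for every $\sigma$-regular $h\in\cS(L,\CH,k)$ and every $m\ge1$,
\[
\big|R^{(m)}_{(\alpha,\beta),p}(\bP_n,h)-\Rw_{\alpha,p}(\bP_n,h)\big|\le4\CH\,s_m^{1+k}.
\]
\end{theorem}

\begin{remark}
If $p\le r$ and $\beta=O(\alpha)$, the bound is $O(\alpha^{e_m})$. Perturbations as large as the radius then do not affect the rate, whereas the bound of \citet{kwon2020} needs $\beta=O(\alpha^{1+k})$ for this. In the Euclidean case with $k=1$ and $p\le2$, the error is $O(\alpha^{2m-2}(\alpha\vee\beta)^2)$.
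\end{remark}

\subsection{Risk consistency}
\begin{theorem}[Excess worst-case risk from perturbed data]\label{thm:perturbrisk}
Under the assumptions of Theorem~\ref{thm:main}(b), let $\beta_n\to0$ and let $\hat h$ minimize $R^{(m)}_{(\alpha_n,\beta_n),p}(\bP_n,\cdot)$ over $\cH$. Then
\[
\Ew_{\alpha_n,p}(\hat h)=O_p\bigg(\frac{\fC(\cH)\vee1}{\sqrt n}\vee\Big[\alpha_n^{\sum_{j=0}^{m-2}\bar\kappa^j}(\alpha_n\vee\beta_n)^{\bar\kappa^{m-1}}\Big]^{1+k}\bigg).
\]
\end{theorem}

\section{Optimality of the exponents}\label{s:lower}
An \emph{$N$-query procedure} knows $\cZ$, the data, the norm, $p$ and $\alpha$. It learns about $h$ only by requesting $(h(x),\nabla h(x))$ at no more than $N$ points. The requests are made in batches, called rounds, and each batch may depend on earlier answers. The procedure may be randomized, and its computation is unrestricted. The surrogate $R^{(m)}_{\alpha,p}$ uses $m$ rounds and $N=mn$.

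\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $k\in(0,1]$, $p\in(1,\infty)$, $r\in[2,\infty)$ and $m\ge1$. There are $c,\alpha_1>0$, depending only on these parameters, for which the following holds. Let $\alpha\in(0,\alpha_1]$, let $n$ be even, and equip $\bR^d$ with the $\ell_r$-norm, where $d\ge1+m\lceil8\log(3mN)\rceil$. In each case below there are a sample space and a dataset of size $n$ such that every $N$-query procedure of the stated kind misestimates $\Rw_{\alpha,p}(\bP_n,h)$ by at least $c\alpha^e$, with probability at least $1/3$, for some $\frac12$-regular $h\in\cS(2,2,k)$.
\begin{enumerate}
\item[(a)] $\cZ$ is a ball, there are at most $m$ rounds, and $e=e_m$.
\item[(b)] $\cZ$ is a ball, the number of rounds is arbitrary, and $e=e_\infty$, provided $e_\infty<\infty$.
\item[(c)] $\cZ$ is nonconvex, the number of rounds is arbitrary, and $e=1+k$.
\end{enumerate}
The same bounds hold for the excess worst-case risk of a procedure that must select one of two such losses, even when $\Pd$ is known.
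\end{theorem}

By (a), Theorem~\ref{thm:main} is sharp even against procedures that make $e^{\Omega(d/m)}$ queries. By (c), convexity of $\cZ$ cannot be dropped. Since $e_\infty\to1+k$ as $r\to\infty$, part (b) shows that no exponent above $1+k$ is valid for all norms. The condition on $d$ means that optimality is among bounds whose constants do not depend on the dimension, as in Theorem~\ref{thm:main}(a). Some such condition is necessary, because in a fixed dimension a sufficiently fine grid of queries determines $h$ to any accuracy.

\section{Conclusion}
We have determined the exponent of the radius that $m$ rounds of gradient evaluations can achieve in approximating the local worst-case risk. It is attained by iterating a corrected gradient penalty at locally perturbed data, and it governs the excess worst-case risk of the minimizer. These results concern the inner supremum. The outer minimization over $\cH$ is in general nonconvex, as it is for \eqref{eq:penalty}.

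\appendix
\section{Proofs}
We prove Theorem~\ref{thm:perturb} first. It contains Theorem~\ref{thm:main}(a) for $p\le r$, while the case $p>r$ needs a finer argument for each observation. Constants $c,C>0$ may change from line to line. In Sections~\ref{a:lemmas}--\ref{a:main} they depend only on $(k,p,r,c_0,L,\CH,\sigma)$, unless stated otherwise. We abbreviate $\Rw(h):=\Rw_{\alpha,p}(\bP_n,h)$.

\subsection{Proofs of Propositions~\ref{prop:boundary} and~\ref{prop:one}}
\begin{proof}[Proof of Proposition~\ref{prop:boundary}]
The function $f(v):=1/p^*+v^p/p-v$ is nonnegative on $[0,\infty)$, and at least $f(1/2)>0$ on $[0,1/2]$. Given a plan, put $V_i:=(z_i-Y_i)_+/\alpha_n$. Then $V_i\le1/2$ whenever $z_i\le\alpha_n/2$. If $\pi_n$ is the fraction of such indices, then
\[
\avg\bE[h(Y_i)-h(z_i)]\le\alpha_n\avg\bE V_i\le\alpha_n\big(1-f(1/2)\pi_n\big).
\]
The penalty in \eqref{eq:penalty} equals $\alpha_n$. The variable $n\pi_n$ is binomial with mean $n(\alpha_n/2)^\gamma\to\infty$, so $\pi_n/(\alpha_n/2)^\gamma\to1$ in probability.
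\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
By \eqref{eq:taylor}, the objectives in \eqref{eq:plan} and \eqref{eq:phi} differ at any plan by at most $\CH\avg\bE\norm{Y_i-z_i'}^{1+k}$. By Minkowski's inequality and $1+k\le p$, this is at most $\CH(\alpha+\beta)^{1+k}$.
\end{proof}

\subsection{Three lemmas}\label{a:lemmas}
Put $\psi(v):=\norm v^p/p$ and $G(v,v'):=\frac12\psi(v)+\frac12\psi(v')-\psi(\frac{v+v'}2)$. The first lemma is an inequality of the kind studied by \citet{xu1991}. We include a proof because we need its radial term.

\begin{lemma}\label{lem:geom}
If $\rho:=\norm v\vee\norm{v'}>0$, then
\[
G(v,v')\ge c\big[\rho^{p-r}\norm{v-v'}^r+\rho^{p-2}(\norm v-\norm{v'})^2\big].
\]
\end{lemma}
\begin{proof}
By homogeneity and symmetry, take $\norm v=1$ and $v'=tb$ with $\norm b=1$ and $t\in[0,1]$. Let $\bar t:=(1+t)/2$. The function $x^p/p$ is convex, and its second derivative is bounded away from zero on $[\bar t,1]\subset[1/2,1]$. Hence $(1+t^p)/(2p)-\bar t^p/p\ge c(1-t)^2$. Writing $v+v'=t(v+b)+(1-t)v$ gives $\norm{(v+v')/2}\le\bar t-c_0t\norm{v-b}^r$. Since $\bar t^p-x^p\ge\bar t^{p-1}(\bar t-x)$ for $0\le x\le\bar t$, we obtain
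\[
G(v,v')\ge c\big[(1-t)^2+t\norm{v-b}^r\big].
\]
Finally, $\norm{v-v'}^r\le(1-t+t\norm{v-b})^r\le2^{r-1}[(1-t)^2+t\norm{v-b}^r]$.
\end{proof}

Consider the iteration started at $w^0=z'$. Write
\[
w_i^j=z_i+\alpha v_i^j,\qquad g_i^j:=\nabla h(w_i^j),\qquad K_i:=(\bar\cZ-z_i)/\alpha.
\]
Then $v^{j+1}$ maximizes $\avg\langle g_i^j,v_i\rangle$ over $v_i\in K_i$, subject to $\avg\psi(v_i)\le1/p$. The point $v=0$ satisfies the last constraint strictly. So there is a Lagrange multiplier $\mu_j\ge0$ such that each $v_i^{j+1}$ maximizes $\langle g_i^j,\cdot\rangle-\mu_j\psi$ over $K_i$, and the constraint is tight if $\mu_j>0$. Comparing $v_i^{j+1}$ with the midpoint of $v_i^{j+1}$ and any $v\in K_i$ gives
\begin{equation}\label{eq:opt}
\langle g_i^j,v\rangle-\mu_j\psi(v)\le\langle g_i^j,v_i^{j+1}\rangle-\mu_j\psi(v_i^{j+1})-2\mu_jG(v,v_i^{j+1}).
\end{equation}

Let $B:=(2pL/\sigma^2)^{1/(p-1)}$. Regularity forces $L\ge\sigma$, so $B\ge\sigma^{-1/p}\ge1$. From now on $\alpha\vee\beta\le\alpha_0$, where $B\alpha_0<\sigma$ and $\CH(B\alpha_0)^k\le\sigma/2$.

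\begin{lemma}\label{lem:apriori}
For all $j\ge0$, we have $\sigma^2/2\le\mu_j\le pL$, $\max_i\norm{v_i^{j+1}}\le B$, and $\avg\psi(v_i^{j+1})=1/p$. For every regular $i$,
\begin{equation}\label{eq:interior}
\mu_j\norm{v_i^{j+1}}^{p-1}=\norm{g_i^j}_*\ge\sigma/2.
\end{equation}
\end{lemma}
\begin{proof}
By induction we may assume $\norm{w_i^j-z_i}\le B\alpha_0$ for all $i$; this holds for $j=0$. Then $\norm{g_i^j}_*\ge\sigma/2$ for regular $i$. Suppose that $i$ is regular and $\norm{v_i^{j+1}}\le B$. Then $v_i^{j+1}$ is interior to $K_i$, so it maximizes the concave function $\langle g_i^j,\cdot\rangle-\mu_j\psi$ over $\bR^d$. This gives \eqref{eq:interior} for that $i$.

The budget forces $\norm{v_i^{j+1}}\le\sigma^{-1/p}$ for at least one regular $i$. Hence $\mu_j\ge\sigma^2/2$, and the budget is tight. For any $i$, comparison with $v=0$ gives $\mu_j\norm{v_i^{j+1}}^{p-1}\le pL$. Thus $\norm{v_i^{j+1}}\le B$ for all $i$, which proves \eqref{eq:interior} for all regular $i$ and continues the induction. Since the budget is tight, some $\norm{v_i^{j+1}}$ is at least one, so $\mu_j\le pL$.
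\end{proof}

Recall that $q=p\vee r$. Lemma~\ref{lem:geom} implies
\begin{equation}\label{eq:growth}
G(v,v')\ge c\norm{v-v'}^q\qquad\text{for }v,v'\in\cB(B).
\end{equation}
Here we use $\rho\le B$ if $p\le r$, and $\rho\ge\norm{v-v'}/2$ if $p>r$. Define
\[
\Delta_i^j:=\norm{v_i^{j+1}-v_i^j},\qquad\bar\Delta_j:=\Big(\avg(\Delta_i^j)^q\Big)^{1/q}.
\]
The next lemma shows that a short last step certifies the global value.

\begin{lemma}\label{lem:cert}
There is a constant $A_0$ such that, if $s>0$ satisfies $\alpha\bar\Delta_j\le s$ and $A_0\alpha s^{\bar\kappa}\le s$, then $|\Phi(w^j,h)-\Rw(h)|\le4\CH s^{1+k}$.
\end{lemma}
\begin{proof}
Since $1+k\le q$, we have $\avg(\alpha\Delta_i^j)^{1+k}\le s^{1+k}$. As $w^{j+1}$ is a plan, \eqref{eq:taylor} gives $\Rw(h)\ge\Phi(w^j,h)-\CH s^{1+k}$.

For the other direction, the budget constraint in \eqref{eq:plan} gives
\[
\Rw(h)\le\frac{\alpha\mu_j}p+\avg\sup_{v\in K_i}\{h(z_i+\alpha v)-\alpha\mu_j\psi(v)\}.
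\]
If $\norm v>B$, then $\mu_j\psi(v)\ge L\norm v$, so $v$ is no better than $0$. Let $v\in K_i\cap\cB(B)$ and put $u:=\alpha\norm{v-v_i^{j+1}}$. By \eqref{eq:taylor} at $w_i^j$, followed by \eqref{eq:opt} and \eqref{eq:growth},
\begin{align*}
h(z_i+\alpha v)-\alpha\mu_j\psi(v)\le{}&h(w_i^j)+\langle g_i^j,w_i^{j+1}-w_i^j\rangle-\alpha\mu_j\psi(v_i^{j+1})\\
&+2\CH(\alpha\Delta_i^j)^{1+k}+\big[2\CH u^{1+k}-c\alpha^{1-q}u^q\big].
\end{align*}
Set $A_0:=(2\CH/c)^{1/(q-1)}$. The bracket is positive only if $u>0$ and $u^{1-\bar\kappa}<A_0\alpha\le s^{1-\bar\kappa}$. This is impossible if $\bar\kappa=1$, and implies $u<s$ otherwise. So the bracket is at most $2\CH s^{1+k}$. Averaging over $i$ and using the tightness of the budget gives $\Rw(h)\le\Phi(w^j,h)+4\CH s^{1+k}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:perturb}}
\begin{proof}
[Step 1] We compare consecutive steps. Let $j\ge1$ and $G_i^j:=G(v_i^j,v_i^{j+1})$. Add \eqref{eq:opt} for round $j$ at $v=v_i^j$ to \eqref{eq:opt} for round $j-1$ at $v=v_i^{j+1}$. This gives
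\begin{equation}\label{eq:pair}
2(\mu_j+\mu_{j-1})G_i^j\le\norm{g_i^j-g_i^{j-1}}_*\Delta_i^j+(\mu_{j-1}-\mu_j)\big(\psi(v_i^{j+1})-\psi(v_i^j)\big).
\end{equation}
Both budgets are tight, so the last term averages to zero. Therefore
\begin{equation}\label{eq:avg}
\avg G_i^j\le C\,\avg\norm{g_i^j-g_i^{j-1}}_*\Delta_i^j.
\end{equation}
We have $\norm{g_i^j-g_i^{j-1}}_*\le\CH(\alpha\Delta_i^{j-1})^k$. By \eqref{eq:growth}, H\"older's inequality and $k\le q-1$, it follows that $\bar\Delta_j^q\le C(\alpha\bar\Delta_{j-1})^k\bar\Delta_j$. Hence, for a constant $A\ge A_0\vee B$,
\[
\alpha\bar\Delta_j\le A\alpha(\alpha\bar\Delta_{j-1})^{\bar\kappa}.
\]

[Step 2] Since $\alpha\bar\Delta_0\le B\alpha+\beta\le s_1$, induction gives $\alpha\bar\Delta_{m-1}\le s_m$. Decrease $\alpha_0$ so that $s_1\le1$. Then $s_2\le A\alpha\le s_1$, and because the recursion \eqref{eq:sm} is monotone, $(s_j)$ is nonincreasing. Thus $A_0\alpha s_m^{\bar\kappa}\le s_{m+1}\le s_m$, and Lemma~\ref{lem:cert} applies with $j=m-1$ and $s=s_m$.
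\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{a:main}
\begin{proof}[Proof of (a)]
Put $\kappa:=k/(r-1)$. If $p\le r$, then $\bar\kappa=\kappa$, the minimum in \eqref{eq:em} is the first sum, and Theorem~\ref{thm:perturb} with $\beta=0$ proves the claim. Assume now that $p>r$, so that $p>1+k$. In this proof constants may also depend on $m$. Define
\[
\tau:=\alpha^{k/(p-1-k)}\le1,\qquad b_j:=\frac{p-1-k}k\sum_{l=1}^j\kappa^l,\qquad a_j:=\min(1,b_j).
\]
Then $(\alpha\tau^{a_{m-1}})^{1+k}=\alpha^{e_m}$. From $(r-1)b_j=p-1-k+kb_{j-1}$ and $p>r$ we get
\begin{equation}\label{eq:aj}
(r-1)a_j\le p-1-k+ka_{j-1}\qquad(j\ge1).
\end{equation}
Let $\rho_i^j:=\tau\vee\norm{v_i^j}\vee\norm{v_i^{j+1}}\in[\tau,B]$. We claim that
\begin{equation}\label{eq:claim}
\Delta_i^j\le C(\rho_i^j)^{1-a_j}\tau^{a_j}\qquad\text{for all $i$ and $0\le j<m$.}
\end{equation}
Granting this, $\alpha\bar\Delta_{m-1}\le s:=C\alpha\tau^{a_{m-1}}$. Since $\alpha\tau^{a_{m-1}}\ge\alpha\tau=\alpha^{1/(1-\bar\kappa)}$, we also have $A_0\alpha s^{\bar\kappa}\le s$ when $C$ is large. Lemma~\ref{lem:cert} then completes the proof.

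For $j=0$, \eqref{eq:claim} holds because $v^0=0$ and $a_0=0$. Let $j\ge1$ and assume it for $j-1$. Write
\[
a:=a_j,\quad\rho_i:=\rho_i^j,\quad y_i:=\tau/\rho_i\le1,\quad T:=\tau^a\le1,\quad\eta:=|\mu_j-\mu_{j-1}|,\quad\Delta_{\max}:=\max_i\Delta_i^j.
\]

[Step 1] We bound the change of the gradients. First, $\rho_i^{j-1}\le C\rho_i$. For $j=1$ this follows from $v^0=0$. For $j\ge2$ we have $a_{j-1}>0$, so the induction hypothesis and Young's inequality give
\[
\rho_i^{j-1}\le\rho_i+\Delta_i^{j-1}\le\rho_i+\tfrac12\rho_i^{j-1}+C\tau,
\]
which suffices because $\tau\le\rho_i$. Consequently $\Delta_i^{j-1}\le C\rho_iy_i^{a_{j-1}}$. Using $\alpha^k=(\rho_iy_i)^{p-1-k}$ and \eqref{eq:aj},
\begin{equation}\label{eq:grad}
\norm{g_i^j-g_i^{j-1}}_*\le C\rho_i^{p-1}y_i^{(r-1)a}\le CT^{r-1}.
\end{equation}
The last inequality holds because $(r-1)a\le p-1$ and $\rho_i\le B$.

[Step 2] We bound the change of the multiplier. For regular $i$, Lemma~\ref{lem:apriori} places $\norm{v_i^j}$ and $\norm{v_i^{j+1}}$ between two positive constants. So \eqref{eq:interior} for rounds $j-1$ and $j$ gives
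\[
\eta\le C\norm{g_i^j-g_i^{j-1}}_*+C\big|\norm{v_i^{j+1}}-\norm{v_i^j}\big|.
\]
By \eqref{eq:grad} and the radial term of Lemma~\ref{lem:geom}, $\eta^2\le C(T^{2(r-1)}+G_i^j)$. We average over the at least $\sigma n$ regular indices and apply \eqref{eq:avg} and \eqref{eq:grad}. Since $2(r-1)\ge r$, this gives
\begin{equation}\label{eq:eta}
\eta^2\le C\big(T^r+T^{r-1}\Delta_{\max}\big).
\end{equation}

[Step 3] We show that, for every $i$,
\begin{equation}\label{eq:point}
\Delta_i^j\le C\rho_i\big(y_i^a+\eta^{2/r}\big).
\end{equation}
If $\rho_i=\tau$, then $y_i=1$ and $\Delta_i^j\le2\tau$, so \eqref{eq:point} holds. Otherwise $\rho_i=\norm{v_i^j}\vee\norm{v_i^{j+1}}$. Put $x:=\Delta_i^j/\rho_i$ and $x':=|\norm{v_i^{j+1}}-\norm{v_i^j}|/\rho_i$, so that $|\psi(v_i^{j+1})-\psi(v_i^j)|\le\rho_i^px'$. Divide \eqref{eq:pair} by $\rho_i^p$, and use Lemma~\ref{lem:geom} and \eqref{eq:grad}:
\[
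x^r+x'^2\le Cy_i^{(r-1)a}x+C\eta x'.
\]
Young's inequality, applied to both terms on the right, gives $x^r\le C(y_i^{ra}+\eta^2)$. This is \eqref{eq:point}.

[Step 4] Since $\rho_iy_i^a=\rho_i^{1-a}T\le BT$, \eqref{eq:point} gives $\Delta_{\max}\le C(T+\eta^{2/r})$. Then \eqref{eq:eta} becomes $\eta^2\le C(T^r+T^{r-1}\eta^{2/r})$, and so $\eta^{2/r}\le CT$. Finally $T=(\rho_iy_i)^a\le By_i^a$, so \eqref{eq:point} yields $\Delta_i^j\le C\rho_iy_i^a$. This is \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of (b)]
By (a), it suffices to find $\sigma>0$ such that, with probability tending to one, all $h\in\cH$ are $\sigma$-regular. Let $\pi:=C_\nabla/(2L)$. Every $h\in\cH$ satisfies $\Pd(\norm{\nabla h}_*\ge C_\nabla/2)\ge\pi$. Since $\cZ$ is open, we can choose $t>0$ such that $\CH t^k\le C_\nabla/16$ and $\cZ_t:=\{z:z+\cB(t)\subset\cZ\}$ has mass at least $1-\pi/2$.

Take a minimal $u$-cover of $\cH$ with $u:=tC_\nabla/16$; it is finite by the Arzel\`a--Ascoli theorem. By Hoeffding's inequality, with probability at least $1-\cN(u,\cH)e^{-n\pi^2/8}$, each center $\tilde h$ has at least $\pi n/4$ indices with $z_i\in\cZ_t$ and $\norm{\nabla\tilde h(z_i)}_*\ge C_\nabla/2$. If $\norm{h-\tilde h}_\infty\le u$ and $z\in\cZ_t$, then \eqref{eq:taylor} for increments of length $t$ gives
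\[
\norm{\nabla h(z)-\nabla\tilde h(z)}_*\le2u/t+2\CH t^k\le C_\nabla/4.
\]
Hence $\sigma:=\min(t,\pi/4,C_\nabla/4)$ works.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:risk} and~\ref{thm:perturbrisk} and of Corollary~\ref{cor:example}}
\begin{proof}
[Step 1] We bound the sampling error, following the covering argument of \citet{birrell2026}. Let $\cG:=\{h_\lambda:h\in\cH,\lambda\ge0\}$. By \eqref{eq:dual}, for all $\alpha>0$ and $h\in\cH$,
\[
|\Rw_{\alpha,p}(\bP_n,h)-\Rw_{\alpha,p}(\Pd,h)|\le S_n:=\sup_{g\in\cG}|R(\bP_n,g)-R(\Pd,g)|.
\]
Since $h$ is $L$-Lipschitz, the supremum defining $h_\lambda(z)$ can be restricted to $\norm{y-z}\le\varrho(\lambda):=\min\{D_\cZ,(L/\lambda)^{1/(p-1)}\}$. Hence $0\le h_\lambda-h_{\lambda'}\le(\lambda'-\lambda)\varrho(\lambda)^p$ for $\lambda<\lambda'$. Subdividing $[\lambda,\lambda']$ gives $\norm{h_\lambda-h_{\lambda'}}_\infty\le\int_\lambda^{\lambda'}\varrho^p$, and direct integration gives $\int_0^\infty\varrho^p=pLD_\cZ$. The map $h\mapsto h_\lambda$ is $1$-Lipschitz in the uniform norm. Therefore
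\[
\cN(2u,\cG)\le\cN(u,\cH)\lceil pLD_\cZ/u\rceil,\qquad\fC(\cG)\le2\fC(\cH)+CpLD_\cZ,
\]
with an absolute constant $C$. Each $g\in\cG$ has oscillation at most $LD_\cZ$. Symmetrization and Dudley's entropy bound \citep[Chapters~4--5]{wainwright2019} give $\bE S_n\le C(\fC(\cG)+LD_\cZ)/\sqrt n$. Thus $S_n=O_p((\fC(\cH)\vee1)/\sqrt n)$.

[Step 2] If $\hat h$ minimizes a surrogate $\hat R$ over $\cH$, then
\[
\Ew_{\alpha_n,p}(\hat h)\le2S_n+2\sup_{h\in\cH}|\hat R(h)-\Rw_{\alpha_n,p}(\bP_n,h)|.
\]
Theorem~\ref{thm:risk} now follows from Theorem~\ref{thm:main}(b). Theorem~\ref{thm:perturbrisk} follows from Theorem~\ref{thm:perturb}, applied on the event that all $h\in\cH$ are $\sigma$-regular, after solving the recursion \eqref{eq:sm}.

[Step 3] In Corollary~\ref{cor:example}, compactness and continuity give the assumptions of Theorem~\ref{thm:main}(b) with $k=1$. The map $\theta\mapsto h_\theta$ is Lipschitz in the uniform norm, so $\fC(\cH)<\infty$. Finally, $\alpha_n^{e_m}=n^{-2m\nu}\le n^{-1/2}$.
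\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Throughout, $\norm\cdot$ is the $\ell_r$-norm and $\alpha$ is small in terms of $(k,p,r,m)$. All losses are defined on $\bR^d$. Except in Step~5, $\cZ=\{x:\norm x<2\}$.

[Step 1] We reduce the problem to hiding a bump. We will construct random losses $h_0,h_1$, both $\frac12$-regular and in $\cS(2,2,k)$, with three properties:
\begin{itemize}
\item they agree outside a closed ball $U$;
\item $\Rw(h_0)=R_0$ and $\Rw(h_1)\ge R_0+\Gamma$, where $R_0$ and $\Gamma>0$ are not random;
\item the procedure, run on $h_0$, makes no query in $U$ with probability at least $2/3$.
\end{itemize}
On the last event the procedure returns the same output for $h_0$ and $h_1$, so it errs by at least $\Gamma/2$ on one of them. Hence for some realization of $h_0$ or $h_1$ it errs by at least $\Gamma/2$ with probability at least $1/3$.

For the selection problem, let $\Pd$ be the empirical distribution of the dataset. As the second loss take a coordinate function plus a constant, chosen so that its worst-case risk is $R_0+\Gamma/2$. Selecting it is wrong against $h_0$, and rejecting it is wrong against $h_1$. Either mistake costs at least $\Gamma/2$, so the same argument applies.

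[Step 2] We fix the building blocks. Let $D:=\lceil8\log(3mN)\rceil$. Choose a coordinate $x_0$, with unit vector $\be$, and $m$ disjoint blocks of $D$ other coordinates. By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of $\{\pm1\}^D$. Greedy selection therefore gives a set $\Xi_j$ of at least $e^{D/8}\ge3mN$ unit vectors supported on block $j$, with entries $\pm D^{-1/r}$ and pairwise distances at least $2\cdot4^{-1/r}\ge1$. For $\xi\in\Xi_j$, let $\xi^*$ have the same support and signs, and entries $\pm D^{-1/r^*}$. Then $\norm{\xi^*}_*=\langle\xi^*,\xi\rangle=1$. Draw $\xi_j\in\Xi_j$ uniformly and independently.

Let $\omega:\bR^d\to[0,1]$ be a smooth function of $\norm x^r$ that equals $1$ on $\cB(1/16)$ and vanishes outside $\cB(1/8)$. Since $r\ge2$, the function $\norm x^r$ is $C^2$. By H\"older's inequality, its first and second derivatives on $\cB(1)$ have norms at most $r$ and $r(r-1)$. So there is $C_r\ge1$, independent of $d$, such that $\omega$ and $x\mapsto\langle\xi^*,x\rangle\omega(x)$ have gradients that are bounded by $C_r$ and $k$-H\"older with constant $C_r$. For $t\le1$, the rescaling $f\mapsto t^{1+k}f((\cdot-o)/t)$ preserves both bounds. Put
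\[
\epsilon:=1/(mC_r),\qquad b_{o,t}(x):=\epsilon t^{1+k}\omega((x-o)/t).
\]

[Step 3] We construct a chain that cannot be followed in $m$ rounds. Place all data at $0$. Define
\[
t_1:=\alpha,\qquad t_{j+1}:=\alpha(\epsilon t_j^k)^{1/(r-1)},\qquad\gamma_j:=(t_j/\alpha)^{r-1},
\]
so that $\gamma_1=1$ and $\gamma_{j+1}=\epsilon t_j^k$. With $\kappa=k/(r-1)$, the scale $t_j$ is a constant multiple of $\alpha^{1+\kappa+\dots+\kappa^{j-1}}$. Hence $t_{j+1}\le t_j/64$ for $j<m$ when $\alpha$ is small. Let
\[
u_j:=\sum_{l\le j}t_l\xi_l,\qquad o_j:=\alpha u_j/\norm{u_j},\qquad U_j:=o_j+\cB(t_j/8).
\]
The norm $\norm{u_j}\in[\alpha,2\alpha]$ is not random. For $l>j$ we have $\norm{o_l-o_j}\le2\norm{u_l-u_j}\le4t_{j+1}\le t_j/16$, so $U_1\supset\dots\supset U_m$. Changing $\xi_j$ alone moves $o_j$ by at least $t_j/2$. Thus, given $\xi_1,\dots,\xi_{j-1}$, the possible balls $U_j$ are pairwise disjoint. Define
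\[
h_0(x):=\langle\xi_1^*,x\rangle+\sum_{j=1}^{m-1}\gamma_{j+1}\langle\xi_{j+1}^*,x\rangle\,\omega\Big(\frac{x-o_j}{t_j}\Big),\qquad h_1:=h_0+b_{o_m,t_m}.
\]
Because $\langle\xi_{j+1}^*,o_j\rangle=0$, each term of the sum is $\epsilon$ times a rescaled function from Step~2. Hence $h_0,h_1\in\cS(2,2,k)$. Both have gradient $\xi_1^*$ at $0\notin U_1$, so both are $\frac12$-regular.

Since $0\le\omega\le1$ and the blocks are disjoint, H\"older's inequality gives
\[
h_0(x)\le\sum_{j=1}^m\gamma_j|\langle\xi_j^*,x\rangle|\le\Big(\sum_{j=1}^m\gamma_j^{r^*}\Big)^{1/r^*}\norm x.
\]
Equality holds at $o_m$, because all cutoffs equal one there and $\gamma_j$ is proportional to $t_j^{r-1}$. As $\norm{o_m}=\alpha$, we obtain
\[
\Rw(h_0)=\alpha\Big(\sum_j\gamma_j^{r^*}\Big)^{1/r^*},\qquad\Rw(h_1)\ge\Rw(h_0)+\epsilon t_m^{1+k}.
\]

Fix the internal randomness of the procedure and run it on $h_0$. Let $E_j$ be the event that some query of round $j$ lies in $U_j$. For $j\ge2$, let $h^{[j-1]}$ be $h_0$ without the terms that involve $\xi_j,\dots,\xi_m$. It depends only on $\xi_1,\dots,\xi_{j-1}$ and equals $h_0$ outside $U_{j-1}$. If none of $E_1,\dots,E_{j-1}$ occurs, then all earlier queries avoid $U_{j-1}$, because the balls are nested. The queries of round $j$ then coincide with those made on $h^{[j-1]}$, which are independent of $\xi_j$. The queries of round one are likewise independent of $\xi_1$. Each point lies in at most one of the possible balls $U_j$, so
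\[
\Pr\Big(E_j\setminus\bigcup_{l<j}E_l\Big)\le\frac N{|\Xi_j|}\le\frac1{3m}.
\]
With probability at least $2/3$ no $E_j$ occurs, and then no query lies in $U:=U_m$. Step~1 gives a lower bound with exponent $(1+k)\sum_{j<m}\kappa^j$. Since $e_m$ is the minimum of this number and $e_\infty$, part (a) follows once (b) is proved.

[Step 4] We prove (b). Here $q=p\vee r>1+k$ and $e_\infty=(1+k)(q-1)/(q-1-k)$. Define $t>0$ by $\alpha^{1-q}t^q=\epsilon t^{1+k}/2$. Then $t\le\alpha$, and $t^{1+k}$ is a constant multiple of $\alpha^{e_\infty}$. In both cases below, $h_0$ is not random and $h_1:=h_0+b_{o,t}$, where the possible centers $o$ are at least $t$ apart. The possible balls $U=o+\cB(t/8)$ are then disjoint. So, for any number of rounds, the procedure run on $h_0$ meets $U$ with probability at most $N/|\Xi_1|\le1/3$.

Suppose $p\le r$. Place all data at $0$, and let $h_0(x):=x_0$ and $o:=(\alpha^r-t^r)^{1/r}\be+t\xi_1$. Both losses have gradient $\be$ at $0$. We have $\Rw(h_0)=\alpha$ and $\norm o=\alpha$, so
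\[
\Rw(h_1)\ge h_1(o)\ge\alpha-\alpha^{1-r}t^r+\epsilon t^{1+k}=\alpha+\epsilon t^{1+k}/2.
\]

Suppose $p>r$. Place half of the data at $\be$ and half at $-\be$. Let $h_0(x):=\phi(x_0)$, where $\phi'(u)=\min\{1,(u+1/2)_+\}$, and let $o:=-\be+t\xi_1$. Both losses lie in $\cS(2,2,k)$, and the observations at $\be$ are regular. Put $\tilde\alpha:=2^{1/p}\alpha$ and $\lambda:=\tilde\alpha^{1-p}/p$. A move of length $u$ from $\be$ increases $h_0$ by at most $u\le\tilde\alpha/p^*+\lambda u^p$. A move of length $u$ from $-\be$ increases it by at most $u\mathbf 1\{u\ge1/2\}\le\lambda u^p$, since $\alpha$ is small. Hence
\[
\Rw(h_0)-R(\bP_n,h_0)\le\tilde\alpha/(2p^*)+\lambda\alpha^p=\tilde\alpha/2.
\]
For $h_1$, move $-\be$ to $o$, and move $\be$ in the direction $\be$ by $(\tilde\alpha^p-t^p)^{1/p}\ge\tilde\alpha-\alpha^{1-p}t^p$. This is a plan, so
\[
\Rw(h_1)-R(\bP_n,h_0)\ge\tfrac12\big(\tilde\alpha-\alpha^{1-p}t^p+\epsilon t^{1+k}\big)=\tilde\alpha/2+\epsilon t^{1+k}/4.
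\]
In both cases Step~1 applies with $\Gamma=\epsilon t^{1+k}/4$.

[Step 5] We prove (c). Write $x=x_0\be+x_\perp$. Choose $a\in(0,1)$ so small that $1-(1+a^r)^{p/r}/p>a$, and let $F:=\{x:x_0\le a\text{ or }\norm{x_\perp}\ge a\}$. The function $x_0-\norm x^p/p$ attains its maximum over $F$ at some $x^\star$. Both the function and $F$ depend only on $(x_0,\norm{x_\perp})$, so $(x_0^\star,\norm{x_\perp^\star})$ can be chosen to depend only on $p$ and $r$. The maximum exceeds $a$, as the point $\be+a\xi_1$ shows. Thus $x_0^\star>a$, which forces $\norm{x_\perp^\star}\ge a$.

Define $t$ by $\alpha^p=t^p(\norm{x^\star}^p+1)/2$, and let $\cZ$ be the interior of $tF\cap\cB(2)$. Place half of the data at $0$ and half at $-\be$, and let $h_0(x):=x_0$. Consider the plan that moves $-\be$ to $(t-1)\be$ and moves $0$ to
\[
o:=t\big(x_0^\star\be+\norm{x_\perp^\star}\xi_1\big)\in\bar\cZ.
\]
It uses the whole budget, and each destination maximizes $y\mapsto h_0(y)-t^{1-p}\norm{y-z_i}^p/p$ over $\bar\cZ$. It is therefore optimal for $h_0$, whatever the value of $\xi_1$. For $h_1:=h_0+b_{o,at}$, the same plan gives
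\[
\Rw(h_1)\ge\Rw(h_0)+\epsilon(at)^{1+k}/2.
\]
The observations at $-\be$ are regular for both losses. The possible centers $o$ are at least $at$ apart, so, as in Step~4, the bump is found with probability at most $1/3$. Since $t$ is a constant multiple of $\alpha$, Step~1 proves (c).
\end{proof}

\end{document}
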